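# Laplace Gating Revisited: A Short Proof of the Parameter Estimation Rates in FuseMoE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a mixture of experts is fitted with too many components, a small error in the density can hide a much larger error in the parameters. The main theorem of the FuseMoE paper controls this effect for Gaussian experts under the Laplace gate: the Total Variation distance dominates a Voronoi loss. We give a short proof. We expand the experts at a fixed input, and then read the parameter errors off the singularity of the gate at its center. The gate is expanded only to second order, and one limit replaces the local bound, the global bound and the identifiability lemma. The fitted weights may be arbitrarily small. We also supply the normalization and non-degeneracy conditions that the original statement omits, and show that it fails without them.

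## 1 Introduction

A mixture of experts (MoE) combines several predictors through an input-dependent gate. The Laplace gate of Han et al. [2] scores each expert by the Euclidean distance from the input to a center. Its theoretical support is Theorem 3.2 of [2]. By that theorem, gating centers and expert slopes are estimated at the rate $n^{-1/4}$, up to logarithms, however many fitted experts approximate one true expert.

The proof in [2] expands the gate and the expert jointly in all parameters, to an order that grows with the number of surplus experts. It then needs linear independence of the resulting products of monomials, gate derivatives and Gaussian derivatives. A global argument and an identifiability lemma follow. Apart from its length, this route has a gap, because those products are dependent. For $g=e^{-\|x-W\|}$ and $x\ne W$, with subscripts denoting coordinates,
$$(x_1-W_1)\,\partial_{W_2}g=(x_2-W_2)\,\partial_{W_1}g\quad(d\ge2),\qquad \partial_W^2g=g\quad(d=1).$$

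*Table 1: Ingredients of the two proofs.*

| | Han et al. [2] | This paper |
|---|---|---|
| Expansion of the gate | high order, jointly with the experts | second order, separately |
| Terms to separate in the input | all monomials times gate derivatives | singularities at one point |
| Separate global bound and identifiability lemma | yes | no |
| Argument covers vanishing weights | no | yes |

**Contributions.** We prove the theorem with the same loss, exponents and rate, using one observation. At a true center, the gate has a corner, its first derivative has a jump, and for $d\ge2$ its second derivative has a pole. The other true gates are smooth there and cannot cancel these singularities. This controls the gate, after which the expert errors appear as coefficients of polynomials in the input. No lemma of [2] is used.

## 2 Theoretical Contribution

**Problem Setup.** Let $\Theta\subset\mathbb R^d\times\mathbb R^d\times\mathbb R\times(0,\infty)$ be compact. An atom $\theta=(W,\eta)\in\Theta$ consists of a center $W$ and an expert $\eta=(a,b,\nu)$. Let $f(\cdot|\mu,\nu)$ be the normal density with mean $\mu$ and variance $\nu$. For a mixing measure $G=\sum_iw_i\delta_{\theta_i}$ with weights $w_i=\exp(\beta_i)$, put
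$$g_i=e^{-\|x-W_i\|},\qquad f_i=f(y|a_i^\top x+b_i,\nu_i),\qquad Z=\sum_iw_ig_i,\qquad p_G(y|x)=\frac1Z\sum_iw_ig_if_i .$$
Stars mark the same objects for the true measure $G_*=\sum_{j=1}^{k_*}w_j^*\delta_{\theta_j^*}$ on $\Theta$. We write $\mathcal G_k(\Theta)$ for the mixing measures with at most $k$ atoms, where $k\ge k_*$.

We keep the assumptions used, explicitly or tacitly, in the proofs of [2]. The input $X$ is bounded and has a Lebesgue density. The centers $W_j^*$ are pairwise distinct, and so are the experts $\eta_j^*$. The statement in [2] also needs the following conditions, which we assume throughout.

* **(A1)** Each $G\in\mathcal G_k(\Theta)$ is scaled so that $\sum_iw_i=\sum_jw_j^*$. This does not change $p_G$.
* **(A2)** $k_*\ge2$.
* **(A3)** If $d=1$, then for each $j$ the density of $X$ is bounded away from zero near $W_j^*$, and the Gaussians $f_1^*,\dots,f_{k_*}^*$ are not all equal at $x=W_j^*$.

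Appendix C shows that the theorem is false without any one of them.

**Maximum Likelihood Estimation.** We observe $n\ge2$ independent copies of $(X,Y)$, where $Y$ has conditional density $p_{G_*}$. The estimator $\widehat G_n$ maximizes the likelihood over $\mathcal G_k(\Theta)$.

**Notations.** $V$ is the Total Variation distance and $P_X$ is the law of $X$. "Almost every $x$" refers to $P_X$. We write $\partial^sf$ for the $s$-th derivative of $f$ in its mean. Constants may depend on $G_*,\Theta,k$ and $P_X$.

**Theorem 2.1 (Density estimation).** *With probability at least $1-C/n$,*
$$\mathbb E_X\big[V(p_{\widehat G_n}(\cdot|X),p_{G_*}(\cdot|X))\big]\le C\sqrt{\log(n)/n}.$$

The proof is in Appendix B.4.

**Voronoi Loss.** Define polynomials $H_s$ by
$$\exp(\xi t+\zeta t^2/2)=\sum_{s\ge0}H_s(\xi,\zeta)\,t^s,\qquad\text{so that}\quad H_0=1,\quad H_1=\xi,\quad H_2=\tfrac12(\xi^2+\zeta).$$
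For $m\ge2$, let $\bar r(m)$ be the least $r$ for which the system
$$\sum_{i=1}^mw_iH_s(\xi_i,\zeta_i)=0,\qquad s=1,\dots,r,\tag{1}$$
has no real solution with all $w_i>0$ and some $\xi_i\neq0$. This is the system of [2, 3] with $(q_{1i},q_{2i},q_{3i}^2)=(\xi_i,\zeta_i/2,w_i)$. Zhang and Zhang [12] showed that $\bar r(m)=2m$, and Appendix B.3 recovers this value.

Let $\mathcal A_j=\{i:\|\theta_i-\theta_j^*\|\le\|\theta_i-\theta_\ell^*\|\text{ for all }\ell\}$ and $r_j=\bar r(|\mathcal A_j|)$. The loss of [2] is
$$\mathcal D_2(G,G_*)=\sum_j\Big|\sum_{i\in\mathcal A_j}w_i-w_j^*\Big|+\sum_j\sum_{i\in\mathcal A_j}w_i\Phi_{ij},$$
where
$$\Phi_{ij}=\begin{cases}\|W_i-W_j^*\|+\|a_i-a_j^*\|+|b_i-b_j^*|+|\nu_i-\nu_j^*|,&|\mathcal A_j|=1,\\[2pt] \|W_i-W_j^*\|^2+\|a_i-a_j^*\|^2+|b_i-b_j^*|^{r_j}+|\nu_i-\nu_j^*|^{r_j/2},&|\mathcal A_j|>1.\end{cases}$$

**Theorem 2.2 (Parameter estimation).** *There is $c>0$ such that every $G\in\mathcal G_k(\Theta)$ satisfies*
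$$\mathbb E_X\big[V(p_G(\cdot|X),p_{G_*}(\cdot|X))\big]\ge c\,\mathcal D_2(G,G_*).$$
*Hence $\mathcal D_2(\widehat G_n,G_*)\le C\sqrt{\log(n)/n}$ with probability at least $1-C/n$.*

The proof is in Appendix B.2. Up to logarithms, the theorem gives the following rates.

**(i)** An atom that is alone in its cell converges at the rate $n^{-1/2}$. Since $k=k_*$ is allowed, the exact-specified theorem of [2] is included.

**(ii)** In a cell with $m\ge2$ atoms, consider an atom whose weight stays away from zero. Its center and slope converge at the rate $n^{-1/4}$, its intercept at $n^{-1/(4m)}$, and its variance at $n^{-1/(2m)}$.

## 3 Discussions and Limitations

The proof shows why the slopes are estimated quickly. Moving a center multiplies the gate, to first order, by a function that is discontinuous at that center. Moving an expert produces polynomials in the input, so the two effects cannot cancel. As in [2], the argument is by contradiction and gives no explicit value of $c$. It concerns a fixed $G_*$ and the gate without Top-$K$ selection.

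# Appendix

## A Related Works

**Finite Mixtures.** Proving inverse bounds by Taylor expansion along a hypothetical bad sequence goes back to Chen [1]. System (1) is due to Ho and Nguyen [3], and Voronoi losses to Manole and Ho [6]. Zhang and Zhang [12] determined $\bar r$ by combining Gauss–Hermite quadrature, a common variance shift, and the sign-change method of [5]. Our proof of Lemma B.3 adds an induction to their argument. For Gaussian mixtures without covariates, bounds that allow vanishing fitted weights appear in [8, Theorem 6.4], so we claim no novelty for that feature of the lemma. Appendix B.4 is the standard bracketing argument of [11], used at a single scale.

**MoE Theory.** The closest work is [2], which follows the softmax analysis of [9] and was extended to hierarchical models in [7]. We know of no other proof of Theorem 2.2. Fixing the input is a standard step in identifiability proofs [2, 4], and identifying a Laplace kernel by its corner is folklore. Here both ideas are used quantitatively. The softmax analogue of the inequality can fail, because copies of all experts with shifted gates can leave the density unchanged [12]. Stage 2 below excludes this for the Laplace gate.

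## B Proof of Theoretical Results

### B.1 Preliminaries

We repeatedly use a fact of linear algebra.

**(F)** *Let $L$ and $T_x$, $x\in E$, be linear maps from one finite-dimensional space into normed spaces. Suppose that $L$ vanishes on $\bigcap_x\ker T_x$. If $T_xv_n\to0$ for every $x\in E$, then $Lv_n\to0$.*

Indeed, finitely many of the $T_x$ already have the same common kernel, and $L$ factors through them.

**Lemma B.1 (Gaussians).** *Put $\rho=|\xi|+|\zeta|^{1/2}$.*

*(i) For every $r$, as $\rho\to0$ and locally uniformly in $(\mu,\nu)$,*
$$f(\cdot|\mu+\xi,\nu+\zeta)=\sum_{s=0}^rH_s(\xi,\zeta)\,\partial^sf(\cdot|\mu,\nu)+O(\rho^{r+1})\quad\text{in }L^1(dy).$$

*(ii) The functions $\partial^sf(\cdot|\mu,\nu)$, for distinct triples $(s,\mu,\nu)$, are linearly independent.*

*Proof.* Part (i) is Taylor's formula combined with $\partial_\nu f=\frac12\partial^2f$. For (ii), note that $\partial^sf/f$ is a polynomial in $y$ of degree exactly $s$. A nontrivial relation would therefore read $\sum_\ell q_\ell(y)f(y|\mu_\ell,\nu_\ell)=0$, with distinct Gaussians and nonzero polynomials $q_\ell$. As $y\to+\infty$, the term with lexicographically largest $(\nu_\ell,\mu_\ell)$ dominates the rest, a contradiction. This is the tail argument of [10]. ∎

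Call a function of $x$ *regular* if it is real-analytic outside a finite subset of $\mathbb R^d$. Such functions have the following continuation property.

**(C)** *A regular function that vanishes at almost every $x$ vanishes on a punctured neighborhood of each $W_j^*$.*

For $d\ge2$, the complement of a finite set is connected, and a nonzero analytic function on it has a Lebesgue-null zero set. For $d=1$, use continuity and (A3).

For a symmetric matrix $S$, define the functions of $x$
$$u_j=\frac{x-W_j^*}{\|x-W_j^*\|},\qquad Q_j(S)=\frac12u_j^\top Su_j-\frac{\operatorname{tr}S-u_j^\top Su_j}{2\|x-W_j^*\|}.$$
They describe the gate to second order. For fixed $x\ne W_j^*$ and $h\to0$,
$$e^{-\|x-W_j^*-h\|}/g_j^*=1+u_j^\top h+Q_j(hh^\top)+o(\|h\|^2).\tag{2}$$

**Lemma B.2 (Singularities do not cancel).** *Let $\mathcal F$ be a finite-dimensional space of regular functions that are continuous at $W_j^*$. Let $F_n\in\mathcal F$, let $v_n\in\mathbb R^d$, and let $S_n$ be symmetric. Suppose that*
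$$F_n+u_j^\top v_n+Q_j(S_n)\to0\quad\text{at almost every }x.$$
*Then $v_n\to0$. If $d\ge2$, then also $S_n\to0$.*

*Proof.* Apply (F) to the evaluations at the points of convergence. It then suffices to treat one triple $(F,v,S)$ for which the expression vanishes almost everywhere. By (C), for unit vectors $e$ and small $t>0$,
$$F(W_j^*+te)+e^\top v+\tfrac12e^\top Se-\frac{\operatorname{tr}S-e^\top Se}{2t}=0 .$$
Letting $t\downarrow0$ shows that $e^\top Se=\operatorname{tr}S$ for all $e$. Thus $S=(\operatorname{tr}S)I$, which forces $S=0$ if $d\ge2$. Comparing the limits for $e$ and $-e$ gives $v=0$. ∎

The last lemma is the quantitative form of the unsolvability of (1). It involves neither the gate nor the input.

**Lemma B.3 (Moments).** *Let $r\ge2m$ be an integer. For $i=1,\dots,m$, let $w_i\ge0$ and $\rho_i=|\xi_i|+|\zeta_i|^{1/2}\le1$. Put $M_s=\sum_iw_iH_s(\xi_i,\zeta_i)$. Then*
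$$\sum_{i=1}^mw_i\rho_i^r\le C_r\sum_{s=1}^r|M_s|.$$

Its proof is in Appendix B.3.

### B.2 Proof of Theorem 2.2

Suppose that the inequality fails. Then there is a sequence of measures $G$, whose index we suppress, with $D:=\mathcal D_2(G,G_*)>0$ and $\mathbb E_X[V(p_G,p_{G_*})]=o(D)$. We do not assume that $D\to0$. We will show that every term of $D$ is $o(D)$, which is absurd.

Pass to a subsequence along which the number of atoms and the cells are constant, each $\theta_i$ has a limit $\bar\theta_i$, and
$$\|p_G(\cdot|x)-p_{G_*}(\cdot|x)\|_{L^1(dy)}=o(D)\quad\text{for almost every }x.\tag{3}$$
Bars mark objects evaluated at $\bar\theta_i$. Let $\mathcal N_j=\{i:\bar\theta_i=\theta_j^*\}$. These indices lie in $\mathcal A_j$ and in no other cell. For $i\in\mathcal N_j$, write $\theta_i-\theta_j^*=(h_i,\Delta a_i,\Delta b_i,\Delta\nu_i)$. Since $r_j\le2k$, the definition of $D$ gives
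$$w_i\big(\|h_i\|^2+\|\Delta a_i\|^2+|\Delta b_i|^{2k}+|\Delta\nu_i|^{k}\big)=O(D).\tag{4}$$

Call an index *stray* if it lies in no $\mathcal N_j$. A stray atom stays away from all true atoms, so $w_i=O(D)$. We may assume that $w_i/D\to c_i\ge0$. Let $\mathcal B_j$ be the set of stray indices with $\bar\eta_i=\eta_j^*$. These have $\bar W_i\ne W_j^*$.

**Stage 1 - Expansion at a fixed input.** For $i\in\mathcal N_j$, put $H_{is}(x)=H_s(\Delta a_i^\top x+\Delta b_i,\Delta\nu_i)$. By Lemma B.1(i) and (4), uniformly for bounded $x$,
$$w_if_i=w_i\sum_{s=0}^{2k}H_{is}(x)\,\partial^sf_j^*+o(D)\quad\text{in }L^1(dy).\tag{5}$$
For stray $i$ we have $w_ig_if_i=Dc_i\bar g_i\bar f_i+o(D)$. Substitute both formulas into
$$Z\,(p_G-p_{G_*})=\sum_iw_ig_if_i-\lambda\sum_jw_j^*g_j^*f_j^*,\qquad\lambda:=Z/Z_* .$$

For almost every $x$, the left side is $o(D)$ by (3), and distinct experts among the $\eta_j^*$ and $\bar\eta_i$ give distinct Gaussians. By Lemma B.1(ii), the coefficient of each Gaussian and of each of its derivatives is then $o(D)$.

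For a Gaussian other than the $f_j^*$, the coefficient is a sum of nonnegative terms $Dc_i\bar g_i$. So $c_i=0$ for every stray $i$ outside $\bigcup_j\mathcal B_j$. The coefficients of $f_j^*$ and $\partial^sf_j^*$, divided by $g_j^*$, give
$$\sum_{i\in\mathcal N_j}w_i\frac{g_i}{g_j^*}+DK_j=\lambda w_j^*+o(D),\qquad K_j:=\sum_{i\in\mathcal B_j}c_i\frac{\bar g_i}{g_j^*},\tag{6}$$
$$\sum_{i\in\mathcal N_j}w_i\frac{g_i}{g_j^*}H_{is}(x)=o(D),\qquad1\le s\le2k.\tag{7}$$

**Stage 2 - The gate.** Put $\omega_j=\sum w_i$, $v_j=\sum w_ih_i$ and $S_j=\sum w_ih_ih_i^\top$, with sums over $\mathcal N_j$. By (2) and (4), equation (6) becomes
$$\frac{\omega_j+u_j^\top v_j+Q_j(S_j)+DK_j}{w_j^*}=\lambda+o(D)\quad\text{for almost every }x.\tag{8}$$

Choose $\ell\ne j$, which is possible by (A2). Subtract (8) for $\ell$ from (8) for $j$ to remove $\lambda$, and divide by $D$. Apart from the terms in $u_j^\top v_j$ and $Q_j(S_j)$, the left side lies in a fixed finite-dimensional space of regular functions continuous at $W_j^*$. Lemma B.2 gives, for every $j$,
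$$v_j=o(D),\qquad\text{and}\qquad S_j=o(D)\ \text{ if }d\ge2.\tag{9}$$

If $d=1$, then $Q_j(S_j)=S_j/2$ does not depend on $x$. So in every dimension, the same difference now shows that $K_j/w_j^*-K_\ell/w_\ell^*$ is an almost-everywhere limit of constants. By (C) and continuity, it is constant near $W_j^*$.

Restrict this function to a line $x=W_j^*+te$ with $\|e\|=1$, and consider the jump of its derivative at $t=0$.

* For $i\in\mathcal B_j$, the function $\bar g_i/g_j^*$ is $e^{|t|}$ times a smooth positive function. Its jump is strictly positive.
* For $i\in\mathcal B_\ell$, the function $-\bar g_i/g_\ell^*$ is either smooth, or $-e^{-|t|}$ times a smooth positive function. Its jump is nonnegative.

The total jump is zero, so $c_i=0$ for all $i\in\mathcal B_j$. Together with Stage 1, this proves
$$w_i=o(D)\quad\text{for every stray }i.\tag{10}$$

We also have
$$\operatorname{tr}S_j=\sum_{i\in\mathcal N_j}w_i\|h_i\|^2=o(D).\tag{11}$$
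For $d\ge2$ this is (9). For $d=1$ it is deduced from (5) and (10) at the end of the proof.

At one fixed $x$, equation (8) now reads $\omega_j=\lambda w_j^*+o(D)$. Summing over $j$ and using (A1) and (10) gives $\lambda=1+o(D)$. Hence
$$\omega_j-w_j^*=o(D).\tag{12}$$

**Stage 3 - The experts.** Fix $j$, and let $P_s(x)=\sum_{i\in\mathcal N_j}w_iH_{is}(x)$, a polynomial of degree at most $s$. By (2), at fixed $x$,
$$\frac{g_i}{g_j^*}H_{is}(x)=H_{is}(x)+u_j^\top h_i\,H_{is}(0)+O\big(\|h_i\|^2+\|h_i\|\|\Delta a_i\|\big).$$
The weighted sum of the errors is $o(D)$, by (4), (11) and the Cauchy–Schwarz inequality. So (7) becomes
$$P_s(x)+u_j^\top\sum_{i\in\mathcal N_j}w_ih_iH_{is}(0)=o(D)\quad\text{for almost every }x.$$
By Lemma B.2 with $S_n=0$, the second term is $o(D)$, and therefore so is the first. By (F), *every coefficient of $P_1,\dots,P_{2k}$ is $o(D)$.*

* Suppose that $|\mathcal A_j|>1$. The quadratic part of $P_2$ is $\frac12\sum w_i(\Delta a_i^\top x)^2$, and its trace gives $\sum w_i\|\Delta a_i\|^2=o(D)$. Lemma B.3, with $r=r_j$ and $M_s=P_s(0)$, gives $\sum w_i(|\Delta b_i|^{r_j}+|\Delta\nu_i|^{r_j/2})=o(D)$. All these sums run over $\mathcal N_j$.
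* Suppose that $\mathcal A_j=\mathcal N_j=\{i\}$. Then $v_j=w_ih_i$, $P_1=w_i(\Delta a_i^\top x+\Delta b_i)$ and $2P_2(0)=w_i((\Delta b_i)^2+\Delta\nu_i)$. Hence $w_i\Phi_{ij}=o(D)$.

With (10), (11) and (12), this covers every term of $D$. Thus $D=o(D)$, the desired contradiction.

**Proof of (11) when $d=1$.** Here $u_j=\operatorname{sign}(x-W_j^*)$. There is no pole, and the second-order effect sits on a short interval instead. For $i\in\mathcal N_j$, let $\varepsilon_i=g_j^*e^{u_jh_i}-g_i$. This equals $2\sinh|x-W_i|$ between $W_j^*$ and $W_i$, and zero elsewhere. In particular, $\varepsilon_i\ge0$ and $\int\varepsilon_i\,dx\ge h_i^2$.

By (5) and (10), uniformly for bounded $x$,
$$Z\,(p_G-p_{G_*})=\sum_iw_ig_i(f_i-p_{G_*})=T-U+o(D)\quad\text{in }L^1(dy),$$
where
$$T=\sum_j\sum_{i\in\mathcal N_j}w_ig_j^*e^{u_jh_i}\Big(\sum_{s=0}^{2k}H_{is}\,\partial^sf_j^*-p_{G_*}\Big),\qquad U=\sum_j\sum_{i\in\mathcal N_j}w_i\varepsilon_i\,(f_i-p_{G_*}).$$
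At almost every fixed $x$, the term $U$ is eventually zero, so $T=o(D)$ there by (3). Since $e^{u_jh}=\cosh h+u_j\sinh h$, the function $T$ stays in a fixed finite-dimensional space. By (F), $T=o(D)$ in $L^1(P_X\otimes dy)$. Since $\mathbb E_X[V(p_G,p_{G_*})]=o(D)$, also $U=o(D)$ in that norm.

Consider the shrinking interval $|x-W_j^*|\le\max_{i\in\mathcal N_j}|h_i|$. Eventually only indices in $\mathcal N_j$ contribute to $U$ on it. For these indices, $f_i-p_{G_*}$ converges in $L^1(dy)$, uniformly on the interval, to $f_j^*-p_{G_*}$ evaluated at $x=W_j^*$. This common limit has norm $\kappa>0$, by (A3) and Lemma B.1(ii). So eventually
$$\|U\|_{L^1(dy)}\ge\frac\kappa2\sum_{i\in\mathcal N_j}w_i\varepsilon_i$$
on the interval. The density of $X$ is bounded below there, so integration gives (11).

This proves the inequality. The rate for $\widehat G_n$ follows from Theorem 2.1. ∎

### B.3 Proof of Lemma B.3

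We use one published result [5, Proposition 7]: *a nontrivial linear combination of $m+1$ univariate Gaussian densities with distinct variances has at most $2m$ real zeros.*

Write $\|M\|=\sum_{s=1}^r|M_s|$. Fix $r$ and induct on $m$, the case $m=0$ being trivial. By continuity, we may take the $\zeta_i$ distinct and nonzero. Let $\tau=\max_i\rho_i\le1$. Replacing $(\xi_i,\zeta_i)$ by $(\xi_i/\tau,\zeta_i/\tau^2)$ multiplies the left side of the inequality by $\tau^{-r}$, and the right side by at most $\tau^{-r}$. So we may assume $\rho_1=1$.

(If the weights are bounded above and below, as the argument in [2] requires, compactness already finishes the proof for $r=\bar r(m)$. Indeed, $\|M\|\neq0$ by the definition of $\bar r$ if some $\xi_i\ne0$, and $M_4=\frac18\sum w_i\zeta_i^2>0$ otherwise. What follows serves to allow vanishing weights.)

It suffices to show that $w_1\le C\|M\|$, because the induction hypothesis bounds the other terms by $C(\|M\|+w_1)$. Suppose instead that $\|M\|/w_1\to0$ along a sequence on which every $(\xi_i,\zeta_i)$ converges. Let $J$ be the set of indices with nonzero limit, so that $1\in J$. Scale the weights so that $\sum_{i\in J}w_i=1$. Then $\|M\|\to0$.

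The sums $M_s'=\sum_{i\notin J}w_iH_s(\xi_i,\zeta_i)$ are bounded for $1\le s\le r$. By induction, $\sum_{i\notin J}w_i\rho_i^r$ is bounded too. Put
$$F=\sum_{i=1}^mw_i\big[f(\cdot|\xi_i,2+\zeta_i)-f(\cdot|0,2)\big].$$
By Lemma B.1(i), the terms with $i\notin J$ add up to $\sum_{s=1}^rM_s'\,\partial^sf(\cdot|0,2)+o(1)$. Along a subsequence, therefore, $F\to F_\infty$ in $L^1$ and almost everywhere. In $F_\infty$, the Gaussians other than $f(\cdot|0,2)$ have nonnegative coefficients with sum one. So $F_\infty\ne0$ by Lemma B.1(ii).

Since $\int e^{ty}F\,dy=e^{t^2}\sum_{s\ge1}M_st^s$, the moments of $F$ of orders $0,\dots,r$ tend to zero. Since $F$ has at most $2m\le r$ zeros, there is a polynomial $q$ of degree at most $r$, with unit coefficient vector, such that $qF\ge0$. Along a further subsequence, $q\to q_\infty\ne0$. Fatou's lemma gives
$$0<\int|q_\infty F_\infty|\,dy\le\liminf\int qF\,dy=0,$$
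a contradiction. ∎

The lemma with $r=2m$ gives $\bar r(m)\le2m$. Conversely, the $m$-point Gauss–Hermite rule has nodes $\xi_i$ and positive weights $w_i$ that match the standard normal moments up to order $2m-1$. With $\zeta_i=-1$, it solves (1) for $r=2m-1$. Thus $\bar r(m)=2m$, as in [12].

### B.4 Proof of Theorem 2.1

Integrals here are taken against $P_X\otimes dy$. If zero weights are allowed, the parameters $\psi=(w_i,\theta_i)_{i\le k}$ range over a compact subset of $\mathbb R^N$, where $N=k(2d+3)$. The gate is Lipschitz, $Z$ is bounded below, and the means and variances lie in compact sets. Hence
$$|p_G(y|x)-p_{G'}(y|x)|\le\|\psi-\psi'\|\,\Psi(y),\qquad\Psi(y)=Ce^{-y^2/C}.$$

Take a $1/n$-net with at most $Cn^N$ points, and attach the function $B=p_{G'}+\Psi/n$ to each net point $G'$. Then $\int B\le1+C/n$, and every $G$ has such a $B$ with $0\le B-p_G\le2\Psi/n$.

Put $\gamma_B^2=\int(\sqrt B-\sqrt{p_{G_*}})^2$. Markov's inequality, applied to the square root of the product, gives
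$$\mathbb P\Big(\prod_{t=1}^n\frac{B(Y_t|X_t)}{p_{G_*}(Y_t|X_t)}\ge1\Big)\le\Big(\int\sqrt{Bp_{G_*}}\Big)^n\le e^{C-n\gamma_B^2/2}.$$
By a union bound, with probability at least $1-C/n$, every $B$ whose product is at least one has $\gamma_B^2\le2(N+1)\log(n)/n$. The function $B$ attached to $\widehat G_n$ is one of these, because $\widehat G_n$ maximizes the likelihood. By the Cauchy–Schwarz inequality,
$$\int|p_{\widehat G_n}-p_{G_*}|\le\frac Cn+\int|B-p_{G_*}|\le\frac Cn+C\gamma_B\le C\sqrt{\log(n)/n}.\qquad∎$$

## C Necessity of the Conditions

Let $k>k_*$, and let the true atoms be interior points of $\Theta$.

**Condition (A1).** The measure $2G_*$ has density $p_{G_*}$ and positive loss. Fixing the last bias at zero, as in the identifiability lemma of [2], does not help. If $w_{k_*}^*=1$, the last atom of $2G_*$ can be split into two equal or arbitrarily close atoms of weight one.

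**Condition (A2).** If $k_*=1$, moving the only center changes the loss but not the density.

**Condition (A3).** Let $d=1$, and let the density of $X$ be continuous at $W_j^*$. Replace the $j$-th true atom by two atoms with the same expert, centers $W_j^*\pm h$, and weights $w_j^*/(2\cosh h)$. Their combined gate equals $w_j^*g_j^*$ for $|x-W_j^*|\ge h$, and differs from it by $O(h)$ elsewhere. After rescaling to satisfy (A1), the loss is at least a constant times $h^2$, while
$$\mathbb E_X[V(p_G,p_{G_*})]\le Ch\int_{|x-W_j^*|<h}\|f_j^*-p_{G_*}\|_{L^1(dy)}\,dP_X(x).$$
The right side is $o(h^2)$ if the density of $X$ vanishes at $W_j^*$, or if all true Gaussians coincide there. So for input densities that are continuous at the centers, (A3) is both necessary and sufficient for the inequality of Theorem 2.2.
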